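\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\oracle}{{\sf D}}
\newcommand{\conv}{\mathop{\mathrm{conv}}}
\newcommand{\lmax}{\lambda_{\max}}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Def]{Example}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{algo}[Def]{Algorithm}

\title{Exact steepest descent from finitely many directional derivatives:\\ eigenvalue functions and convex hulls of algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shortest subgradient of a regular Lipschitz function decides stationarity and gives the direction of steepest descent. A polyhedral subdifferential can be reconstructed from finitely many directional derivatives, but reconstruction fails already for the largest eigenvalue of a $3\times3$ matrix. We show that the shortest subgradient can nevertheless be found exactly. For the largest eigenvalue of an unknown $\mathcal C^1$ map from $\R^n$ to the symmetric matrices of known order $m$, it suffices to evaluate $O(n^2m^2\log(nm)/\log n)$ directional derivatives. More generally, polynomially many suffice when the subdifferential lies in a known semialgebraic family and is {\em saturated}, a property that holds for the convex hull of every compact real algebraic set. The bounds count exact oracle calls, not arithmetic operations. They involve no accuracy, bit size or condition number. Saturation cannot be omitted: when matrices are replaced by symmetric tensors of any order $k\geq3$, no finite procedure decides stationarity.
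\end{abstract}

\noindent{\bf Key words.} subdifferential, directional derivative, steepest descent, eigenvalue optimization, Geometric Probing, oracle complexity.

\medskip
\noindent{\bf AMS subject classifications.} Primary 90C56, 49J52; Secondary 14P10, 52A20, 68Q25.

\section{Introduction}

Two of the main uses of the subdifferential are to test first order optimality and to produce a descent direction \cite{RW}. For a regular Lipschitz function, a single element serves both purposes. If the subgradient $v^*$ of least norm is zero, then the point is stationary. Otherwise $-v^*$ is the direction of steepest descent.

In derivative-free optimization, subgradients are unavailable. Several methods therefore assemble a substitute for the subdifferential from difference quotients and then compute its shortest element \cite{BKS,HN,Kiwiel}. Audet and Hare \cite{AH} asked how much information such a construction needs in the ideal case where directional derivatives are exact. They connected the question to Geometric Probing, and reconstructed polyhedral subdifferentials in $\R^2$, as well as those in $\R^n$ with at most three vertices.

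Many standard nonsmooth functions do not have polyhedral subdifferentials. Eigenvalues, sums of Euclidean norms and the nuclear norm all produce curved ones. Finitely many directional derivatives enclose such a set in a strictly larger polyhedron, and reconstruction is in general impossible (Proposition~\ref{P:whole}). Convex optimization with a value oracle approximates $v^*$, with a bound on the cost that grows with the accuracy \cite{GLS,Protasov}. An approximation, however, cannot tell whether $v^*$ is zero.

In this paper we compute $v^*$ exactly without reconstructing the subdifferential. The algorithm knows the algebraic form of the subdifferential, but none of the real coefficients in it. Algorithms are deterministic, directional derivatives are exact unless stated otherwise, and only their number is counted. We prove the following.
\begin{itemize}
\item Suppose that the subdifferential belongs to a known semialgebraic family and is {\em saturated}, in the sense that the algebraic continuation of its boundary pieces stays inside it. Then $v^*$ is determined by a number of directional derivatives polynomial in the size of the formula that defines the family. Convex hulls of compact real algebraic sets are saturated (Section~\ref{S:sat}).
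\item For the largest eigenvalue of an unknown $\mathcal C^1$ symmetric matrix function of known order $m$ on $\R^n$, the number is $O(n^2m^2\log(nm)/\log n)$. Polynomial bounds also hold when the outer function is a sum of Euclidean norms, a sum of largest eigenvalues or the nuclear norm (Subsection~\ref{S:eig}).
\item For families given by one {\em tight} equation of degree $\Delta$ in $p\geq2$ unknown parameters, with $\Delta\geq(np)^6$, the worst-case number is $\Theta(np\log\Delta/\log n)$ (Subsections~\ref{S:tight} and~\ref{S:lower}).
\item For the largest eigenvalue of a symmetric tensor of any order $k\geq3$, plus a linear term, no finite procedure decides stationarity, even in $\R^2$. In contrast, {\em some} subgradient can be found exactly in every known semialgebraic family (Subsection~\ref{S:unsat}).
\item On compact families the same counts suffice, with sufficiently accurate finite differences, to approximate $v^*$ to any prescribed accuracy (Subsection~\ref{S:inexact}).
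\end{itemize}
The bounds are uniform. In particular, they cover the degenerate case where the origin lies on the curved boundary of the subdifferential, or arbitrarily close to it.

The proofs rest on an alternative. A directional derivative in a generic direction either gives a new equation for the unknown parameters, or lies on an algebraic piece that is already determined. The first event can occur only $p$ times. In the second event the known piece supplies a subgradient, and hence a cutting plane.

Section~\ref{S:def} contains the definitions and discusses earlier work. Sections~\ref{S:sat} and~\ref{S:tightall} present the two algorithms, and Section~\ref{S:limits} examines their assumptions. Section~\ref{S:disc} summarizes the results and lists open questions.

\section{Definitions and problem abstraction}\label{S:def}

Throughout, $n\geq2$ and $f:\R^n\to\R$ is locally Lipschitz and regular at $\bar x$. Then $X=\partial f(\bar x)$ is nonempty, compact and convex, and the directional derivative is its support function \cite[Chpts 8 and 9]{RW}:
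$$\oracle(d):=df(\bar x;d)=\sigma_X(d),\qquad\mbox{where }\ \sigma_Y(d)=\max_{v\in Y}v^\top d .$$
For a compact convex set $Y$, let $v^*(Y)$ be its point of least Euclidean norm, with the convention $v^*(\emptyset)=0$. We write $v^*=v^*(X)$ and study the following problem.
\begin{quote}\em
Given a family of compact convex sets, find $v^*(X)$ for an unknown member $X$ using as few calls to $\oracle$ as possible.
\end{quote}
An algorithm chooses each direction, and its output, as a function of the preceding answers. Computation between calls is unrestricted. This is the usual exact-value oracle model; see, for example, \cite{Kerger}.

\subsection{Algebraic descriptions and saturated sets}

\begin{Def}
A {\em description} of size $(M,p,\Delta,N)$, where all four are positive integers, is a list of $M$ nonzero real polynomials $P(\theta;d,y)$. Each has degree at most $\Delta$ in $\theta\in\R^p$ and at most $N$ in $(d,y)\in\R^n\times\R$. The set $X$ {\em fits} the description if, for some $P$ in the list and some $\theta\in\R^p$, the polynomial $P_\theta=P(\theta;\cdot,\cdot)$ is nonzero and
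$$P_\theta(d,\sigma_X(d))=0\quad\mbox{for all }d\in\R^n.$$
\end{Def}

The algorithm is given the list. It is given neither $P$ nor $\theta$.

Let $G(d,y)$ be an irreducible real polynomial; proportional polynomials are identified. A {\em regular zero} of $G$ is a real point at which $G=0$ and $G_y:=\partial G/\partial y\neq0$. Near such a point the equation $G=0$ defines $y$ as a smooth function of $d$. Its gradient is the {\em slope}
$$g_G(d,y)=-\nabla_dG(d,y)/G_y(d,y).$$
Let $K(G)$ be the closed convex hull of the slopes at all regular zeros. This set may be empty or unbounded.

\begin{Def}
Let $X$ fit a description. An irreducible $G$ is {\em active} for $X$ if $G(d,\sigma_X(d))=0$ for all $d$ in some nonempty open set. The set $X$ is {\em saturated} if $K(G)\subseteq X$ for every active $G$.

The set $X$ fits the description {\em tightly} if the polynomials of the list are homogeneous in $(d,y)$, and $P$ and $\theta$ can be chosen so that $K(G)\subseteq X$ for every irreducible factor $G$ of $P_\theta$.
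\end{Def}

Saturation is a property of $X$ alone. By Lemma~\ref{L:active} below, a set that fits tightly is saturated.

\begin{Ex}
For $G=y-v^\top d$ we have $K(G)=\{v\}$, so polytopes are saturated. For $G=y^2-d_1^2-d_2^2$, the set $K(G)$ is the unit disc. Thus the convex hull of the disc and finitely many points is saturated, and a half-disc is not.
\end{Ex}

\begin{Lem}\label{L:elim}
Let $\mathbb F$ be a subfield of $\R$. If a family of polynomials in $\mathbb F[d,y]$, not all zero, has no common factor involving $y$, then the ideal it generates contains a nonzero element of $\mathbb F[d]$.
\end{Lem}
\begin{proof}
By Gauss's lemma the family generates the unit ideal of the principal ideal domain $\mathbb F(d)[y]$. Write $1$ as a combination of its members and clear denominators.
\end{proof}

\begin{Lem}\label{L:active}
Let $P_\theta\neq0$ vanish on the graph of $\sigma_X$.
\begin{enumerate}
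\item[(i)] Every active $G$ divides $P_\theta$, and every point of the graph is a zero of some active $G$.
\item[(ii)] Let $G$ be active. Suppose that a polynomial $Q$ satisfies $Q(d,\sigma_X(d),\nabla\sigma_X(d))=0$ wherever $\sigma_X$ is differentiable. Then $Q(d,y,g_G(d,y))=0$ at every regular zero of $G$. In particular, $g_G(d,y)^\top d=y$ at every regular zero.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $G$ vanish on the graph over a nonempty open set $U$. Then $G$ divides every polynomial that vanishes on this part of the graph. Otherwise Lemma~\ref{L:elim} would give a nonzero polynomial in $d$ vanishing on $U$. In particular $G$ divides $P_\theta$. An inactive irreducible factor of $P_\theta$ vanishes on the graph only over a closed nowhere dense set. The product of the active factors therefore vanishes on a dense part of the graph, and so on all of it. This proves (i).

An active $G$ involves $y$, so it does not divide $G_y$. After shrinking $U$ we may assume that $G_y\neq0$ on the graph over $U$. There $\sigma_X$ is smooth, with gradient $g_G$. For large $j$, the expression $G_y^j\,Q(d,y,g_G)$ is a polynomial that vanishes on the graph over $U$, so it is divisible by $G$. This proves (ii). For the last assertion take $Q(d,y,v)=v^\top d-y$.
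\end{proof}

\subsection{Links to Geometric Probing and oracle complexity}

A call to $\oracle$ is a hyperplane probe. Exact reconstruction from probes goes back to Cole and Yap \cite{CY} and to Dobkin, Edelsbrunner and Yap \cite{DEY}. Those works, like \cite{AH}, concern polytopes, and their bounds depend on the number of faces. Soh and Chandrasekaran \cite{SC} fit linear images of structured convex sets, including nonpolyhedral ones, to support function data, and give statistical guarantees. Khan and Yuan \cite{KY} obtain one subgradient of a function of two variables from four directional derivatives, and show that their formula fails in $\R^3$.

Exact optimization with oracles has mostly been studied for polyhedra or for rational solutions. The bounds of Gr\"otschel, Lov\'asz and Schrijver \cite{GLS} and of Jiang \cite{Jiang} depend on arithmetic complexity. Those of Dadush, V\'egh and Zambelli \cite{DVZ} allow real data and depend on a condition number. We know of no earlier bound for exact steepest descent, or for stationarity, that covers eigenvalue functions or convex hulls of algebraic sets.

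Several tools below are borrowed. Cutting at a centerpoint is classical; see \cite{BO}. Eliminating hypotheses by a vote is the halving method \cite{Littlestone}, which Jabbari et al.\ \cite{JRRW} apply to unknown linear programs of bounded bit precision. Dimension arguments give mistake bounds for zero sets in \cite{GKNS}. The greedy ordering in Algorithm~\ref{A:tight} is due to Moshkov \cite{Moshkov} and Heged\"us \cite{Hegedus}, for finite classes. Finally, passing from $G$ to its slopes is projective duality. Proposition~\ref{P:alg} and Lemma~\ref{L:det} are elementary forms of facts known for convex hulls of varieties \cite{RS} and for joint numerical ranges \cite{PSW}.

\subsection{Notation}\label{S:not}

A {\em cell} is a pair $(P,W)$, where $P$ belongs to the description and $W\subseteq\C^p$ is an irreducible variety with $P_\theta\neq0$ for some $\theta\in W$. Let $G_W\in\R[d,y]$ be the greatest common divisor of the real and imaginary parts of all the polynomials $P_\theta$, $\theta\in W$. Its irreducible factors are the {\em frozen} factors of the cell. There are at most $N$ of them.

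\begin{Lem}[Successors of a cell]\label{L:succ}
For every cell $(P,W)$ there is a nonzero polynomial $R_W(d)$ with the following property. To each real $(d,y)$ with $R_W(d)\neq0$ one can associate finitely many cells $(P,W')$, called the {\em successors} at $(d,y)$, such that:
\begin{enumerate}
\item[(i)] $\dim W'=\dim W-1$ for each successor, and $\sum\deg W'\leq\Delta\deg W$;
\item[(ii)] if $\theta\in W$ is real, $P_\theta\neq0$, and some irreducible factor of $P_\theta$ that is not frozen vanishes at $(d,y)$, then $\theta\in W'$ for some successor.
\end{enumerate}
\end{Lem}
\begin{proof}
Division by $G_W$ is a linear map on the multiples of $G_W$ of degree at most $N$. Extend it linearly to all polynomials in $(d,y)$ of degree at most $N$, and apply it to $P$. The result is a real polynomial $\tilde P(\theta;d,y)$, of degree at most $\Delta$ in $\theta$, with $P_\theta=G_W\tilde P_\theta$ for all $\theta\in W$.

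The real and imaginary parts of the $\tilde P_\theta$, $\theta\in W$, have no common factor. By Lemma~\ref{L:elim} their ideal contains a nonzero polynomial $R_W(d)$. Hence, if $(d,y)$ is real and $R_W(d)\neq0$, then $\tilde P(\cdot\,;d,y)$ does not vanish identically on $W$. The irreducible components $W'$ of $\{\theta\in W:\tilde P(\theta;d,y)=0\}$, if there are any, satisfy (i) by the principal ideal theorem and B\'ezout's inequality \cite{Heintz}. The successors are those pairs $(P,W')$ that are cells. A factor as in (ii) divides $\tilde P_\theta$, which gives (ii).
\end{proof}

\begin{Ex}
The convex hull of a disc centred at the origin and a point fits
$$P=(y^2-\theta_1\|d\|^2)(y-\theta_2d_1-\theta_3d_2).$$
Nothing is frozen on $W=\C^3$. If a unit direction $\bar d$ receives the answer $1$, the successors are the planes $\theta_1=1$ and $\theta_2\bar d_1+\theta_3\bar d_2=1$. On the first plane, $y^2-\|d\|^2$ is frozen. The disc is then known, although the point is not.
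\end{Ex}

Given finitely many cells, call a direction $d$ {\em generic} if
\begin{itemize}
\item $R_W(d)\neq0$ for each cell, and
\item for each real $y$, at most one of the frozen factors of these cells vanishes at $(d,y)$, and $(d,y)$ is then a regular zero of that factor.
\end{itemize}
Apply Lemma~\ref{L:elim} to the pairs $(G,G')$ of distinct frozen factors and to the pairs $(G,G_y)$. It follows that all directions outside the zero set of some nonzero polynomial are generic. Thus for every $c$ there are arbitrarily small $u$ for which both $-c+u$ and $-c-u$ are generic.

In the analysis we fix $P$ and $\theta$ that witness the fit of $X$, tight where this is assumed. A cell is {\em true} if it uses this $P$ and its variety contains this $\theta$.

Finally, call $c\in\R^n$ {\em admissible} if $\oracle(-c)\leq-\|c\|^2$. In that case $c^\top v^*\geq\|c\|^2$, so
\begin{equation}\label{E:adm}
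\|c-v^*\|^2\leq\|v^*\|^2-\|c\|^2 .
\end{equation}
The point $v^*$ is admissible. By \eqref{E:adm} it is the unique longest admissible point, and the only admissible point in $X$. An algorithm that records admissible points therefore needs only to record $v^*$ at some time. It need not recognize $v^*$ when this happens.

\section{Saturated subdifferentials}\label{S:sat}

\subsection{The general algorithm}

The {\em candidates} of a cell are the points $v^*(\conv\bigcup_{G\in B}K(G))$, where $B$ is any set of at most $n+1$ frozen factors with bounded $K(G)$. A cell has at most $L=(N+1)^{n+1}$ candidates. An {\em entry} $(P,W,v)$ is a cell together with one of its candidates. Its weight is the positive integer
$$\deg W\cdot\kappa^{\dim W},\qquad \kappa=2(n+1)\Delta L.$$
Entries are kept in a list, with repetitions allowed.

We use the centerpoint theorem \cite[Sec 1.4]{Matousek}. For any finite weighted set in $\R^n$, there is a point $c$ such that every closed halfspace containing $c$ carries at least a fraction $1/(n+1)$ of the weight.

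\begin{algo}\label{A:sat}
{\sf Finding $v^*$, given $\oracle$ and a description that the saturated set $X$ fits.}

\smallskip\noindent
Initialize the list with all entries of the $M$ cells $(P,\C^p)$. While the list is nonempty:
\begin{enumerate}
\item Let $\mathcal F$ be the set of frozen factors $G$ of the listed cells for which $K(G)$ is bounded. Choose $r>0$ so that these sets, and hence all candidates, lie in the ball of radius $r$ about the origin. Let $c$ be a centerpoint of the weighted candidates in the list.
\item Compute $\gamma=\oracle(-c)+\|c\|^2$. If $\gamma\leq0$, record $c$.
\item Choose $u$ so that $-c\pm u$ are generic, $2r\|u\|<\|v-c\|^2$ for every listed candidate $v\neq c$, and $r\|u\|<\gamma$ if $\gamma>0$. Call the oracle at both directions. Let $d$ be one with the larger answer, and set $y=\oracle(d)$.
\item If some $G\in\mathcal F$ vanishes at $(d,y)$, set $g=g_G(d,y)$ and keep only the entries with $(g-c)^\top(v-c)>0$. Otherwise keep no entry.
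\item For each entry that was present in Step 1, kept or not, add all entries of all successors of its cell at $(d,y)$.
\end{enumerate}
Return the longest recorded point.
\end{algo}

\begin{Th}[Convergence of Algorithm \ref{A:sat}]\label{T:sat}
Let $X$ be saturated and fit a given description of size $(M,p,\Delta,N)$. Then Algorithm~\ref{A:sat} returns $v^*$ after at most
$$3+6(n+1)\ln(ML\kappa^p)=O\big(n\log M+np\log\Delta+n^2p\log(N+1)\big)$$
oracle calls.
\end{Th}

\begin{proof}
We first count the calls. The candidates kept in Step 4, if any, lie in an open halfspace whose boundary contains $c$. They carry at most a fraction $n/(n+1)$ of the weight. By Lemma~\ref{L:succ}(i), the entries added on behalf of $(P,W,v)$ have total weight at most
$$L\,\Delta\deg W\cdot\kappa^{\dim W-1}=\frac{\deg W\cdot\kappa^{\dim W}}{2(n+1)}.$$
Each iteration thus multiplies the total weight by at most $1-\frac1{2(n+1)}$. The initial weight is at most $ML\kappa^p$, and a nonempty list has weight at least $1$. There are therefore at most $1+2(n+1)\ln(ML\kappa^p)$ iterations, with three calls each.

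We now show that $v^*$ is recorded. For a true cell, let
$$S=\conv\bigcup\{K(G): G\mbox{ is frozen and }K(G)\subseteq X\}.$$
This is a compact subset of $X$. If it is nonempty, Carath\'eodory's theorem places $v^*(S)$ in the convex hull of at most $n+1$ of these sets $K(G)$, and $v^*(S)$ is also the shortest point of that hull. So $v^*(S)$ is a candidate of the cell. This remains true if $S=\emptyset$. Call the entry $(P,W,v^*(S))$ {\em correct}.

The initial list contains a correct entry, and the final list is empty. It is therefore enough to prove that an iteration which starts with a correct entry $(P,W,v)$ either ends with a correct entry or records $v^*$.

By Lemma~\ref{L:active}(i), some active factor $G$ of $P_\theta$ vanishes at the point $(d,y)$ of Step 3. If $G$ is not frozen for $(P,W)$, then Lemma~\ref{L:succ}(ii) provides a true successor. Step 5 adds its correct entry.

Suppose that $G$ is frozen. Saturation gives $K(G)\subseteq X$, so $G\in\mathcal F$. Since $d$ is generic, $G$ is the factor used in Step 4. Hence $g\in K(G)\subseteq S$. In particular $S\neq\emptyset$ and $v=v^*(S)\in X$. We obtain
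\begin{equation}\label{E:two}
(g-v)^\top v\geq0,\qquad (g-v)^\top d\geq0 .
\end{equation}
The first inequality is the optimality condition for $v$ in $S$. The second holds because $g^\top d=y=\sigma_X(d)$ by Lemma~\ref{L:active}(ii).

If $v\neq c$, add the two inequalities and use $d=-c\pm u$ to get $(g-v)^\top(v-c)\geq-2r\|u\|$. Then
$$(g-c)^\top(v-c)=\|v-c\|^2+(g-v)^\top(v-c)\geq\|v-c\|^2-2r\|u\|>0,$$
and the entry is kept.

If $v=c$, then convexity of $\oracle$ and the first inequality in \eqref{E:two} give
$$\oracle(-c)\leq y=g^\top d\leq-\|c\|^2+r\|u\|.$$
Thus $\gamma\leq r\|u\|$, and the choice of $u$ forces $\gamma\leq0$. The point $c$ is recorded. It is admissible and lies in $X$, so $c=v^*$.
\end{proof}

\begin{Rem}\label{R:translate}
Replacing $X$ by $X-z$ replaces $\oracle(d)$ by $\oracle(d)-z^\top d$ and $P$ by $P(\theta;d,y+z^\top d)$. All slopes are translated by $-z$, so saturation and tightness are preserved. The bounds for $v^*$ therefore apply to the projection of any given $z$ onto $X$, and to deciding whether $z\in\partial f(\bar x)$.
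\end{Rem}

\subsection{Semialgebraic families and convex hulls of algebraic sets}

Let $\Phi(\theta,v,w)$ be a Boolean combination of sign conditions on at most $s$ real polynomials of degree at most $k$, where $s,k\geq2$. Let $\nu$ be the total number of variables in $\theta\in\R^p$, $v\in\R^n$ and $w$. The {\em semialgebraic family} defined by $\Phi$ consists of those sets
$$X_\theta=\conv\{v\in\R^n:\Phi(\theta,v,w)\mbox{ holds for some }w\}$$
that are nonempty and compact.

\begin{Cor}[Semialgebraic families]\label{C:semi}
All members of the family fit one description. Given $\Phi$, the shortest point of any saturated member can be found with $O(\nu^5\log(sk))$ oracle calls.
\end{Cor}

\begin{proof}
Eliminating one block of quantifiers \cite[Thm 14.16]{BPR} turns the formula
$$\exists v,w:\ \Phi(\theta,v,w)\mbox{ and }v^\top d\geq y$$
into a Boolean combination of sign conditions on $(sk)^{O(\nu^2)}$ nonzero polynomials in $(\theta,d,y)$, each of degree $k^{O(\nu)}$. Their product $P$ has degree at most some $\Delta=(sk)^{O(\nu^2)}$.

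Fix a member $X_\theta$. Write $P=P'P''$, where $P'$ is the product of those polynomials that do not become identically zero in $(d,y)$ at this $\theta$. The formula defines the set $\{y\leq\sigma_{X_\theta}(d)\}$, and its truth value is locally constant wherever $P'_\theta\neq0$. Hence $P'_\theta$ vanishes on the graph of $\sigma_{X_\theta}$.

Choose a partial derivative $\partial^\alpha$ in $\theta$, of least order, such that $(\partial^\alpha P'')_\theta\neq0$. By Leibniz's rule, $(\partial^\alpha P)_\theta=P'_\theta\,(\partial^\alpha P'')_\theta$. This polynomial is nonzero and vanishes on the graph. The nonzero derivatives $\partial^\alpha P$ thus form a description with $M\leq(\Delta+1)^p$ and $N=\Delta$. Theorem~\ref{T:sat} gives $O(n^2p\,\nu^2\log(sk))$ calls.
\end{proof}

A polytope is the convex hull of an algebraic set of dimension zero. The next result removes the restriction on the dimension, and allows singularities.

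\begin{Prop}\label{P:alg}
If $V\subset\R^n$ is a nonempty compact real algebraic set, then $X=\conv V$ is saturated.
\end{Prop}
\begin{proof}
The set $X$ fits a description by Corollary~\ref{C:semi}. Where $\sigma_X$ is differentiable, its gradient is the unique maximizer of $v^\top d$ over $X$, and so belongs to $V$. Apply Lemma~\ref{L:active}(ii) to each polynomial defining $V$. Every slope of an active factor lies in $V$, and hence $K(G)\subseteq X$.
\end{proof}

Suppose, then, that $V$ is defined by a known number of equations of known degrees, with unknown real coefficients. The point $v^*(\conv V)$ is found with a number of calls polynomial in the number of coefficients. The same holds for the subdifferential of $f(x)=\max_{w\in V}w^\top F(x)$, where $V\subset\R^q$ and $F$ is an unknown $\mathcal C^1$ map whose Jacobian $J$ at $\bar x$ is surjective. Indeed $\partial f(\bar x)=\conv(J^\top V)$, the set $J^\top V$ is algebraic, and the entries of $J$ count as $nq$ further coefficients.

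\section{Tight descriptions}\label{S:tightall}

\subsection{A faster algorithm}\label{S:tight}

When the fit is tight, every frozen factor of a true cell contributes only genuine subgradients. A cell can then predict the answers of the oracle, and candidates are no longer needed.

We keep a list of cells, now with weights $\deg W\cdot\kappa^{\dim W}$ for $\kappa=2(n+1)\Delta$. A cell that has a frozen factor with unbounded $K(G)$ is not true, and is discarded as soon as it appears. All frozen factors are homogeneous, so Euler's identity gives
\begin{equation}\label{E:euler}
y=g_G(d,y)^\top d\leq\sigma_{K(G)}(d)\quad\mbox{at every regular zero of a frozen factor }G.
\end{equation}

At a generic $d$, a cell {\em predicts} the largest real root of $G_W(d,\cdot)$, and {\em votes} for the frozen factor that has this root. If there is no real root, the cell abstains, and it counts as wrong whatever the answer. Two cells vote for the same factor exactly when they predict the same value.

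Unless all cells abstain, fix a factor $G_d$ that receives the greatest weight of votes. Call it the {\em winner}, and let $y_d$ be the corresponding prediction. Any value other than $y_d$ is predicted by at most half of the total weight.

\begin{algo}\label{A:tight}
{\sf Finding $v^*$, given $\oracle$ and a description that $X$ fits tightly.}

\smallskip\noindent
Initialize the list with the $M$ cells $(P,\C^p)$. While the list is nonempty:
\begin{enumerate}
\item Let $Y$ be the convex hull of the finitely many sets $K(G)$ for which $G$ is the winner at some generic direction. Set $c=v^*(Y)$ and call $\oracle(-c)$.
\item Apply the appropriate case.
\begin{itemize}
\item {\em Case I: $Y=\emptyset$.} Call the oracle at one generic direction.
\item {\em Case II: $Y\neq\emptyset$ and $\oracle(-c)>-\|c\|^2=\sigma_Y(-c)$.} Call the oracle at two generic directions $-c\pm u$, with $u$ so small that $\sigma_Y(-c\pm u)<\oracle(-c)$.
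\item {\em Case III: otherwise.} Record $c$. Choose generic $d^1,\ldots,d^k$, with $k\leq n+1$, such that $c\in\conv\bigcup_iK(G_{d^i})$. Order them greedily: among the directions not yet placed, $d^i$ maximizes the weight $\delta_i$ of the cells that vote for the winner at $d^1,\ldots,d^{i-1}$ but not at $d^i$. Call the oracle in this order, and stop at the first $i$ with $\oracle(d^i)\neq y_{d^i}$. If there is no such $i$, delete the cells that predicted all $k$ answers.
\end{itemize}
\item Replace each cell that was wrong at a call of Step 2 by its successors at $(d,\oracle(d))$, for one such call $d$.
\end{enumerate}
Return the longest recorded point.
\end{algo}

\begin{Th}[Convergence of Algorithm \ref{A:tight}]\label{T:tight}
Let $X$ fit tightly a given description of size $(M,p,\Delta,N)$. Then Algorithm~\ref{A:tight} returns $v^*$ after
$$O\Big(\frac n{\log n}\big(\log M+p\log(n\Delta)\big)\Big)$$
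oracle calls.
\end{Th}

\begin{proof}
Let $w$ be the total weight at the start of an iteration. The successors added in Step 3 weigh at most $w/(2(n+1))$. We bound the weight of the cells that are retained.

In Case I all cells abstain, so none is retained. In Case II, convexity gives $\oracle(d)\geq\oracle(-c)>\sigma_Y(d)$ at one of the two directions. If there is a winner at this direction, then $\oracle(d)>y_d$ by \eqref{E:euler}. Thus at most $w/2$ is retained.

In Case III the greedy rule gives $\delta_1\geq\delta_2\geq\cdots$. These are weights of disjoint parts of the list, so $\delta_i\leq w/i$. If the first disagreement occurs at $d^i$, the retained weight is at most $\min\{w/2,w/i\}$. If there is no disagreement, nothing is retained.

In every case there is an integer $j$, with $2\leq j\leq n+1$, such that the iteration makes at most $j+1$ calls and multiplies the weight by at most
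$$\frac1j+\frac1{2(n+1)}\leq\frac3{2j}.$$
Over all iterations but the last, the numbers $\ln(2j/3)$ sum to at most $\ln(M\kappa^p)$. Moreover $(j+1)/\ln(2j/3)=O(n/\log n)$ in this range of $j$. The last iteration makes at most $n+2$ calls. This proves the bound.

Now consider a true cell and a generic $d$. Its frozen factors divide $P_\theta$. By tightness and \eqref{E:euler}, every real root of $G_W(d,\cdot)$ is at most $\oracle(d)$. If the cell is wrong at $d$, then $\oracle(d)$ is not a root of $G_W(d,\cdot)$. Some factor of $P_\theta$ that is not frozen then vanishes at $(d,\oracle(d))$, and Lemma~\ref{L:succ}(ii) provides a true successor.

Since the list eventually becomes empty, a true cell is deleted in Case III at some time. All the factors $G_{d^i}$ are frozen for that cell, so $c\in X$ by tightness. The recorded point $c$ is admissible, and hence equals $v^*$.
\end{proof}

\subsection{Eigenvalue functions}\label{S:eig}

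Let $\Sym^m$ denote the real symmetric matrices of order $m$.

\begin{Lem}\label{L:det}
Suppose that $\sigma_X(d)=\lmax(B(d))$, where $B:\R^n\to\Sym^\ell$ is linear. Then $K(G)\subseteq X$ for every irreducible factor $G$ of $\det(yI-B(d))$.
\end{Lem}
\begin{proof}
Near a regular zero, $G=0$ defines a smooth function $y(d)$ on an open set $U$. Let $\lambda_i$ denote the $i$th largest eigenvalue. The relatively closed sets $\{d\in U:y(d)=\lambda_i(B(d))\}$ cover $U$, so the union of their interiors is dense in $U$. Weyl's inequality states that
$$\lambda_i(B(d)+tB(e))-\lambda_i(B(d))\leq t\,\lmax(B(e))\qquad(t>0).$$
On these interiors it gives $\nabla y(d)^\top e\leq\sigma_X(e)$ for all $e$, that is, $\nabla y(d)\in X$. By continuity this holds throughout $U$.
\end{proof}

\begin{Th}[Eigenvalue functions]\label{T:eig}
Let $\mathcal A:\R^q\to\Sym^m$ be a known linear map, and let $F:\R^n\to\R^q$ be an unknown $\mathcal C^1$ map. The shortest subgradient of $f=\lmax\circ\mathcal A\circ F$ at $\bar x$ can be found exactly from
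$$O\big(n^2q\log(nm)/\log n\big)$$
directional derivatives of $f$ at $\bar x$.
\end{Th}

\begin{proof}
Use the parameters $\theta=(\lambda,z,J)\in\R\times\R^q\times\R^{q\times n}$. For $1\leq\ell\leq m$, let $P^{(\ell)}(\theta;d,y)$ be the coefficient of $t^\ell$ in
$$\det\big((\lambda+ty)I-\mathcal A(z+tJd)\big).$$
It is homogeneous of degree $\ell$ in $(d,y)$, and has degree at most $m$ in $\theta$.

Take $\lambda=f(\bar x)$, $z=F(\bar x)$, and let $J$ be the Jacobian of $F$ at $\bar x$. Let $\ell$ be the multiplicity of the eigenvalue $\lambda$ of $\mathcal A(z)$, and let the columns of $U$ be an orthonormal basis of its eigenspace. The classical formula for the derivative of the largest eigenvalue (see \cite{Overton}) is
$$df(\bar x;d)=\lmax(B(d)),\qquad B(d)=U^\top\mathcal A(Jd)\,U.$$
Write the determinant in an orthonormal eigenbasis of $\mathcal A(z)$ that begins with the columns of $U$. Remove a factor $t$ from each of the first $\ell$ rows, and then set $t=0$. The remaining matrix is block triangular, so
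$$P^{(\ell)}_\theta(d,y)=\det(yI-B(d))\prod_{i>\ell}\big(\lambda-\lambda_i(\mathcal A(z))\big).$$
The last product is positive. By Lemma~\ref{L:det}, $X$ fits this description tightly. Apply Theorem~\ref{T:tight} with $M=\Delta=m$ and $p=1+q+nq$.
\end{proof}

Taking $\mathcal A$ to be the identity on $\Sym^m$ gives the bound stated in the abstract. Since $m$ enters Theorem~\ref{T:eig} only through its logarithm, the map $\mathcal A$ may also be exponentially large. This admits many other outer functions.
\begin{itemize}
\item The spectral norm of $Z$, and in particular a Euclidean norm, is the largest eigenvalue of $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$.
\item The maximum of $\lmax(A)$ and $\lmax(A')$ is $\lmax(A\oplus A')$. Their sum is $\lmax(A\otimes I+I\otimes A')$.
\item The sum of the $j$ largest eigenvalues of $A\in\Sym^a$ is the largest eigenvalue of its $j$th additive compound, which is linear in $A$ and has order $\binom aj\leq2^a$. Together with the first item, this gives the nuclear norm.
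\end{itemize}
For a sum of Euclidean norms of blocks of $F$, a sum of largest eigenvalues of $F$, or the nuclear norm of $F$, we have $\log m=O(q)$. In each case $O(n^2q^2)$ directional derivatives suffice.

\subsection{A matching lower bound}\label{S:lower}

One might expect about $p$ calls to suffice for $p$ unknowns. In fact the remaining factors in Theorem~\ref{T:tight} are needed.

\begin{Th}[Optimality of Algorithm \ref{A:tight}]\label{T:lower}
Let $n,p\geq2$ and $\Delta\geq(np)^6$. There is a description with $M=1$, with $p$ parameters and with degree at most $\Delta$ in $\theta$, for which the following holds. Every algorithm that decides whether $0\in X$, for all $X$ that fit it tightly, makes at least
$$(n-1)(p-1)\big\lfloor\tfrac13\log_n\Delta\big\rfloor$$
calls in the worst case.
\end{Th}

\begin{proof}
Let $H=\{x\in\R^n:\sum_jx_j=0\}$. On $H$ put $\Lambda(x)=\max_jx_j$, which is nonnegative and coercive. Let $b^i=\mathrm e_i-\frac1n(1,\ldots,1)\in H$ and $\rho=\frac1{3n}$. For a word $\omega$ in the letters $1,\ldots,n$ and a bit $\xi\in\{0,1\}$, define convex functions on $H$ by $\phi_{\emptyset,\xi}=\Lambda-\xi$ and
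$$\phi_{i\omega,\xi}(x)=\max\Big\{\Lambda(x-b^i)-\frac1n,\ \ -\frac1{2n}+\frac\rho2\,\phi_{\omega,\xi}\Big(\frac{x-b^i}\rho\Big)\Big\}.$$
We claim that
\begin{enumerate}
\item[(a)] $\Lambda-1\leq\phi_{\omega,\xi}\leq\Lambda$;
\item[(b)] $\phi_{i\omega,\xi}(x)=\Lambda(x)$, unless $x_i$ is the unique largest coordinate of $x$;
\item[(c)] $\min\phi_{i\omega,\xi}=-\frac1{2n}+\frac\rho2\min\phi_{\omega,\xi}$.
\end{enumerate}
The first term in the maximum equals $\max\{x_i-1,\max_{j\neq i}x_j\}$. If (a) holds for $\omega$, the second term is at most half of the first, and so at most $\Lambda(x)$. This proves (a) and (b) by induction. By (a), a minimizer $z$ of $\phi_{\omega,\xi}$ exists, has value in $[-1,0]$, and satisfies $\Lambda(z)\leq1$. At $x=b^i+\rho z$ the second term takes its least value, which is at least $-\frac2{3n}$. The first term is at most $-\frac2{3n}$ there. This proves (c).

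Set $\ell=\lfloor\frac13\log_n\Delta\rfloor\geq2$, and consider words $\omega=i_1\cdots i_T$ of length $T=(p-1)\ell$. By (c), $\mu_\xi=\min\phi_{\omega,\xi}$ is independent of $\omega$, and $\mu_1<\mu_0\leq0$.

Determining $\xi$ requires at least $(n-1)T$ values of $\phi_{\omega,\xi}$. Indeed, while at least two first letters remain possible, an adversary answers $\Lambda(x)$ and rules out the index of the unique largest coordinate of $x$, if there is one. By (b), these answers are consistent with every remaining first letter, every continuation of the word, and both bits. This stage lasts for at least $n-1$ calls. After it, each call is answered by one value of the function indexed by the rest of the word. The bound follows by induction on $T$.

We now pass to sets. By induction, $\phi_{\omega,\xi}$ is a maximum of $n(T+1)$ affine functions $a^\top x+\beta$. The slopes $a$ are the vectors $2^{-t}b^j$ with $0\leq t\leq T$, and each $\beta$ is a fixed affine function of $(b^{i_1},\ldots,b^{i_T},\xi)$. Choose $C\geq1$ with $\beta-\mu_0\geq-C$ for all pieces, words and bits. In $H\times\R\cong\R^n$, let $X_{\omega,\xi}$ be the convex hull of the points $(a,\beta-\mu_0)$ and the $n$ points $(b^j,-C)$. Its support function at $(x,\tau)$ is
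$$\tau\big(\phi_{\omega,\xi}(x/\tau)-\mu_0\big)\ \mbox{ if }\tau>0,\qquad\quad\Lambda(x)-C\tau\ \mbox{ if }\tau\leq0.$$
So $0\in X_{\omega,\xi}$ exactly when $\xi=0$, and each oracle call is answered by at most one value of $\phi_{\omega,\xi}$.

It remains to give the description. Split $\omega$ into $p-1$ blocks of length $\ell$. Encode each block by a parameter in $\{1,\ldots,n^\ell\}$, and let $\xi$ be the last parameter. By univariate interpolation, each of the $n(T+2)$ generating points is a polynomial $v^j(\theta)$ of degree at most $n^\ell$. Every $X_{\omega,\xi}$ fits $P=\prod_j(y-v^j(\theta)^\top d)$ tightly. The degree of $P$ in $\theta$ is at most
$$n(T+2)\,n^\ell\leq np\cdot\ell\cdot n^\ell\leq\Delta^{1/6}\Delta^{1/3}\Delta^{1/3}\leq\Delta,$$
as required.
\end{proof}

\section{Limits of exact construction}\label{S:limits}

\subsection{The whole subdifferential}

By Remark~\ref{R:translate}, each question of the form ``is $z$ a subgradient?'' can be settled for an eigenvalue function. These questions cannot all be settled at once.

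\begin{Prop}\label{P:whole}
No algorithm that always stops reconstructs $\partial(\lmax\circ F)(0)$ for all linear maps $F:\R^2\to\Sym^3$.
\end{Prop}
\begin{proof}
For $F(x)=\left(\begin{smallmatrix}x_1&x_2\\x_2&-x_1\end{smallmatrix}\right)\oplus(w^\top x)$, the subdifferential is the convex hull of the unit disc and $w$. Run the algorithm with $w=0$. The answers define a polyhedron that contains the disc strictly. A point $w$ of this polyhedron outside the disc gives the same answers and a different subdifferential.
\end{proof}

\subsection{Unsaturated subdifferentials}\label{S:unsat}

For unknown $a\in\R^n$ and unknown forms $Q_1,\ldots,Q_n$ of degree $k$ in $m$ variables, consider
\begin{equation}\label{E:tensor}
f(x)=a^\top x+\max_{\|u\|=1}\sum_{i=1}^nx_iQ_i(u).
\end{equation}
The maximum is the largest eigenvalue of a symmetric tensor of order $k$. The sets $\partial f(0)$ form a semialgebraic family.

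\begin{Th}[Matrices and tensors]\label{T:tensor}
If $k\in\{1,2\}$, then stationarity of the origin for \eqref{E:tensor} can be decided with a number of calls polynomial in $n$ and $m$. If $k\geq3$, then no algorithm that always stops decides it, even for $n=2$ and $m=3$.
\end{Th}

\begin{proof}
For $k\leq2$, the function $f$ is the largest eigenvalue of a linear matrix function of order at most $m+1$, and Theorem~\ref{T:eig} applies.

Let $k\geq3$. Put $\zeta(t)=(t^{k-2},t^k)$ and $w=\zeta(1)+\zeta'(1)$. For $0<\tau\leq1$, take $a=-\zeta(1)$ and
$$(Q_1(u),Q_2(u))=\big(\tau^{k-2}u_1^{k-2}(u_1^2+u_2^2),\ \tau^ku_1^k\big)+u_3^k\,w .$$
On the unit sphere write $r=(u_1^2+u_2^2)^{1/2}$ and $u_1=rt$, with $|t|\leq1$. The right side equals $r^k\zeta(\tau t)+u_3^kw$. Since $r^k+|u_3|^k\leq1$ and $\zeta(0)=0$, we get $\partial f(0)=Y_\tau-\zeta(1)$, where
$$Y_\tau=\conv\big(\zeta([-\tau,\tau])\cup\{w,(-1)^kw\}\big).$$

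The origin is stationary for $\tau=1$. To treat $\tau<1$, consider the linear function $kv_1-(k-2)v_2$. It increases strictly from $0$ to $2$ along $\zeta([0,1])$, and it equals $2$ at $w$. As $\zeta(-t)=(-1)^k\zeta(t)$, the only point of $Y_\tau$ at which it equals $2$ is $w$. Thus $\zeta(1)\notin Y_\tau$, and the origin is not stationary.

Now fix a direction $d$. If $\zeta(1)$ maximizes $v^\top d$ over $Y_1$, then $\zeta'(1)^\top d\geq0$, so $w$ is a maximizer too. By symmetry, if $\zeta(-1)$ is a maximizer, then so is $(-1)^kw$. The maximum is therefore always attained at $w$, at $(-1)^kw$, or at some $\zeta(t)$ with $|t|<1$. Hence $\sigma_{Y_\tau}(d)=\sigma_{Y_1}(d)$ for all $\tau$ close enough to $1$. An algorithm that stops after finitely many calls for $\tau=1$ receives the same answers for some $\tau<1$, and it is wrong in one of the two cases.
\end{proof}

If any subgradient will do, saturation is unnecessary. The next result is a counterpart in $\R^n$ to the planar construction of \cite{KY}. Its counting step follows the principle, due to Sontag \cite{Sontag} for analytic systems, that $2p+1$ generic experiments distinguish whatever can be distinguished in a family with $p$ parameters.

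\begin{Prop}[One subgradient]\label{P:one}
For every description with $p$ parameters there are $t=2p(n+1)+1$ fixed directions whose answers yield a point of $X$, for every $X$ that fits the description.
\end{Prop}

\begin{proof}
Choose $d^1,\ldots,d^t$ with coordinates algebraically independent over the field generated by the coefficients of the description. Take any set $X'$ that fits the description, say through $P'_{\theta'}$, and that matches the answers. Let $g^i$ maximize $v^\top d^i$ over $X'$. Return a centerpoint $c$ of $g^1,\ldots,g^t$.

Let $\mathbb F$ be the field generated by the coefficients, $\theta$ and $\theta'$. The coordinates of the directions have transcendence degree at least $nt-2p$ over $\mathbb F$. So for all but at most $2p$ indices $i$, the coordinates of $d^i$ are algebraically independent over $\mathbb F$. Fix such an $i$, and let $Q\in\mathbb F[d,y]$ be the squarefree part of $P_\theta P'_{\theta'}$. Lemma~\ref{L:elim}, applied to $Q$ and $Q_y$, gives $Q_y(d^i,\oracle(d^i))\neq0$. Both $\sigma_X$ and $\sigma_{X'}$ solve $Q=0$, so they agree near $d^i$ by the implicit function theorem. Hence $g^i\in\partial\sigma_X(d^i)\subseteq X$.

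Every closed halfspace containing $c$ contains $g^i$ for more than $2p$ indices, and therefore meets $X$. By separation, $c\in X$.
\end{proof}

\subsection{Inexact oracles}\label{S:inexact}

An {\em $\eta$-oracle} returns $\sigma_X(d)$, for unit $d$, with an arbitrary error of at most $\eta$. Our algorithms test exact equalities and cannot be run with such an oracle. Their call counts survive nonetheless. Distances between sets below are Hausdorff distances.

\begin{Prop}\label{P:inexact}
Let $\mathcal Y$ be a compact family of nonempty compact convex sets, on which $T$ exact calls determine $v^*$. For every $\varepsilon>0$ there is an $\eta>0$ such that $T$ calls to an $\eta$-oracle determine $v^*(X)$ to within $\varepsilon$, for every $X$ within distance $\eta$ of $\mathcal Y$.
\end{Prop}

\begin{proof}
We use induction on $T$. If $T=0$, then $v^*$ is constant on $\mathcal Y$. The claim follows from compactness and the continuity of $X\mapsto v^*(X)$.

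Let $T\geq1$, and let $d$ be the first direction, which we may take to be a unit vector. For $y$ in the compact set $I=\{\sigma_Y(d):Y\in\mathcal Y\}$, let $\mathcal Y_y=\{Y\in\mathcal Y:\sigma_Y(d)=y\}$. This family is compact, and $T-1$ calls determine $v^*$ on it. Let $\eta_y$ be given by the induction hypothesis. By compactness there is a $\delta_y>0$ such that
$$\mathrm{dist}(X,\mathcal Y)\leq\delta_y\ \mbox{ and }\ |\sigma_X(d)-y|\leq4\delta_y\quad\Longrightarrow\quad\mathrm{dist}(X,\mathcal Y_y)\leq\eta_y .$$
Cover $I$ by finitely many intervals $(y-\delta_y,y+\delta_y)$. Let $\eta$ be the least of the corresponding numbers $\delta_y$ and $\eta_y$.

The inexact answer at $d$ is within $2\eta$ of $I$, and so within $3\delta_y$ of one of the finitely many centres $y$. For any such centre, $|\sigma_X(d)-y|\leq4\delta_y$. Continue with the algorithm for $\mathcal Y_y$.
\end{proof}

For example, let $f=\lmax\circ F$, with $F:\R^n\to\Sym^m$ of class $\mathcal C^1$ and a known Lipschitz constant for $f$ near $\bar x$. The possible subdifferentials have support functions $\lmax(\sum_id_iB_i)$, with bounded matrices $B_i$ of order at most $m$. They form a compact family. Forward differences converge to $df(\bar x;d)$ uniformly over unit $d$. Hence $O(n^2m^2\log(nm)/\log n)$ function values give $v^*$ to within $\varepsilon$, once the step is small enough. The required step depends on $f$ and $\varepsilon$, but the number of values does not.

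\section{Discussion}\label{S:disc}

Beyond polytopes, three tasks separate. One subgradient can be found in every known semialgebraic family. The shortest subgradient can be found when the set is saturated, and in general not otherwise. The whole subdifferential is out of reach even for matrices of order three. Table~\ref{Tab} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Goal & Assumption on $X$ & Number of calls & Source\\ \hline\hline
a point of $X$ & fits a description & $2p(n+1)+1$ & Prop.~\ref{P:one}\\ \hline
$v^*$ & saturated, semialgebraic family & $O(\nu^5\log(sk))$ & Cor.~\ref{C:semi}\\
$v^*$ & tight, $M=1$, $p\geq2$, $\Delta\geq(np)^6$ & $\Theta(np\log\Delta/\log n)$ & Thms~\ref{T:tight}, \ref{T:lower}\\
$v^*$ & matrices of order $m$ & $O(n^2m^2\log(nm)/\log n)$ & Thm~\ref{T:eig}\\ \hline
is $0\in X$? & tensors of order $k\geq3$ & no finite procedure & Thm~\ref{T:tensor}\\ \hline
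all of $X$ & matrices of order $3$ & no finite procedure & Prop.~\ref{P:whole}\\ \hline
\end{tabular}
\caption{Exact oracle calls for a subdifferential from a known family in $\R^n$.}\label{Tab}
\end{table}

These are bounds on information. The lists kept by the algorithms can be exponentially long, and we make no claim about running time. An efficient version for eigenvalue functions would be of interest.

Two questions about the counts remain open. Theorem~\ref{T:lower} concerns the worst tight description, and it does not determine the optimal order for the largest eigenvalue of an $m\times m$ matrix. We also do not know whether the term $n^2p\log(N+1)$ in Theorem~\ref{T:sat} is necessary.

\begin{thebibliography}{99}\small

\bibitem{AH} C.~Audet and W.~Hare. Algorithmic construction of the subdifferential from directional derivatives. arXiv:1609.02928, 2016.

\bibitem{BKS} A.M. Bagirov, B.~Karas\"ozen, and M.~Sezer. Discrete gradient method: derivative-free method for nonsmooth optimization. {\em J. Optim. Theory Appl.}, 137:317--334, 2008.

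\bibitem{BO} A.~Basu and T.~Oertel. Centerpoints: a link between optimization and convex geometry. {\em SIAM J. Optim.}, 27:866--889, 2017.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{CY} R.~Cole and C.K. Yap. Shape from probing. {\em J. Algorithms}, 8:19--38, 1987.

\bibitem{DVZ} D.~Dadush, L.A. V\'egh, and G.~Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026.

\bibitem{DEY} D.~Dobkin, H.~Edelsbrunner, and C.K. Yap. Probing convex polytopes. In {\em Proc. 18th ACM Symposium on Theory of Computing}, pages 424--432, 1986.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GKNS} V.~Guingona, A.~Kolesnikov, J.~Nierwinski, and R.~Soucy. Littlestone and VC-dimension of families of zero sets. arXiv:2109.04805, 2021.

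\bibitem{HN} W.~Hare and J.~Nutini. A derivative-free approximate gradient sampling algorithm for finite minimax problems. {\em Comput. Optim. Appl.}, 56:1--38, 2013.

\bibitem{Hegedus} T.~Heged\"us. Generalized teaching dimensions and the query complexity of learning. In {\em Proc. 8th Conference on Computational Learning Theory}, pages 108--117, 1995.

\bibitem{Heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. {\em Theoret. Comput. Sci.}, 24:239--277, 1983.

\bibitem{JRRW} S.~Jabbari, R.~Rogers, A.~Roth, and Z.S. Wu. Learning from rational behavior: predicting solutions to unknown linear programs. arXiv:1506.02162, 2015.

\bibitem{Jiang} H.~Jiang. Minimizing convex functions with rational minimizers. arXiv:2007.01445, 2020.

\bibitem{Kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

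\bibitem{KY} K.A. Khan and Y.~Yuan. Constructing a subgradient from directional derivatives for functions of two variables. arXiv:2001.10670, 2020.

\bibitem{Kiwiel} K.C. Kiwiel. A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization. {\em SIAM J. Optim.}, 20:1983--1994, 2010.

\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. {\em Machine Learning}, 2:285--318, 1988.

\bibitem{Matousek} J.~Matou\v sek. {\em Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{Moshkov} M.Yu. Moshkov. Conditional tests (in Russian). {\em Problemy Kibernetiki}, 40:131--170, 1983.

\bibitem{Overton} M.L. Overton. Large-scale optimization of eigenvalues. {\em SIAM J. Optim.}, 2:88--120, 1992.

\bibitem{PSW} D.~Plaumann, R.~Sinn, and S.~Weis. Kippenhahn's theorem for joint numerical ranges and quantum states. {\em SIAM J. Appl. Algebra Geom.}, 5:86--113, 2021.

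\bibitem{Protasov} V.Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. {\em Math. Notes}, 59:69--74, 1996.

\bibitem{RS} K.~Ranestad and B.~Sturmfels. The convex hull of a variety. In {\em Notions of Positivity and the Geometry of Polynomials}, pages 331--344. Birkh\"auser, 2011.

\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{SC} Y.S. Soh and V.~Chandrasekaran. Fitting tractable convex sets to support function evaluations. arXiv:1903.04194, 2019.

\bibitem{Sontag} E.D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. {\em J. Nonlinear Sci.}, 12:553--583, 2002.

\end{thebibliography}

\end{document}
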